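# A sharp long-run error rate for nested hybrid filters with biased inner filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested hybrid filter estimates a static parameter with $N$ jittered particles, each weighted by an approximate filter for the state. Over a fixed time horizon, the bias of the inner filter changes the limit of the algorithm but not its rate $N^{-1/2}$. We ask whether a bias that leaves the identified parameter unchanged matters when the algorithm runs indefinitely. We show that it determines the rate. For stable inner filters with bounded log-likelihoods, the long-run error is $N^{-\alpha+o(1)}$, where $\alpha$ is an explicit function of the parameter dimension $d$, the jittering probability and one index of the inner filter. The exact filter gives $\alpha=\min\{1/2,\,2/(d+2)\}$, so it loses the Monte Carlo rate as soon as there are three parameters. Overconfident filters do worse. Sufficiently underconfident filters recover $\alpha=1/2$ in every dimension, and hence outperform the exact one.

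## I. Introduction

Recursive methods for calibrating a dynamical model are meant to be left running: the number of particles is fixed while the data accumulate. The nested hybrid filter (NHF) of Pérez-Vieites, Mariño and Míguez [1] is such a method. Its distinctive feature is that the parameter particles are weighted by cheap, biased inner filters. The analysis in [1] suggests that this bias is harmful only insofar as it displaces the target. Here we ask whether that remains true in the long run, and whether the exact inner filter is the best one.

### A. State of the art

The closest results fall into three groups.

- *Particle filters for static parameters.* The $N^{-1/2}$ bounds of [1, 2] have constants that depend on time, and without jittering the asymptotic variance can diverge with time [3]. Crisan and Míguez [4] obtain time-uniform upper bounds for the type of jittering kernel studied here. They assume that the parameter posterior forgets its prior, and give no lower bound. Chen et al. [5] prove consistency under vanishing artificial dynamics, but leave open how their particle error grows with time. Gerber [6] shows that a filter with finitely many particles eventually fails at some time.
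- *Population genetics.* Resampling with rare jittering is a Wright–Fisher model with fluctuating selection and mutation of house-of-cards type [7]. For two types, diffusion and WKB approximations show that an inferior mutant takes over with a probability that is a power of $N$ [8, 9]. This is the mechanism behind our lower bound. A threshold at three traits is known for condensation in infinite populations with constant fitness [10].
- *Misspecified inference.* Our index is the analogue, for dependent data, of the critical learning rate in the strong central condition [11]. That condition is used to repair misspecified posteriors by tempering [12]. Here tempering helps even when the model is correct.

We know of no earlier determination of the long-run rate of the NHF, even with an exact inner filter.

### B. Contribution

We prove upper and lower bounds with the same exponent. They allow dependent observations, inner filters that are inherited after jittering, and the full range of jittering probabilities $N^{\beta-1}$, $\beta\le1/2$, admitted in [1], apart from one restriction for overconfident filters.

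The proof borrows two standard devices: the unbiasedness of unnormalized particle approximations [13], and size-biasing along one line of descent [14, 15].

### C. Organization of the paper

Sections II and III describe the problem and the algorithm. Section IV states the theorem, Section V works out an example and Section VI concludes. The proof is in the Appendix.

### D. Notation

We write $(\varphi,\mu)=\int\varphi\,d\mu$ and $\beta_+=\max(\beta,0)$. Positive constants $c,C$ do not depend on $N$ or on time, and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Dynamical model and problem statement

The parameter $\theta$ belongs to a compact convex set $D\subset\mathbb R^d$ with nonempty interior. The observations are $\mathbf y_n$, and $\mathcal Y_n=\sigma(\mathbf y_j:j\le n)$.

**A.1.** *The observations come from a stationary hidden Markov model, indexed by $\mathbb Z$, whose transition kernel lies between $c$ and $C$ times a fixed probability measure.*

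An *inner filter* is a deterministic recursion $\mathbf z_n=F(\theta,\mathbf z_{n-1},\mathbf y_n)$ with an approximate likelihood $\hat u(\theta,\mathbf z_{n-1},\mathbf y_n)$. For a Gaussian filter, $\mathbf z$ consists of a mean and a covariance.

Let $\theta_*$ be the maximizer of the long-run average of $\log\hat u$. For particles $\theta_n^1,\dots,\theta_n^N$, we study the error

$$e_n^N=\frac1N\sum_{i=1}^N|\theta_n^i-\theta_*|$$

when first $n\to\infty$ and then $N\to\infty$.

## III. Nested hybrid filtering

We use the jittering kernel proposed in Section IV of [1],

$$\kappa_N(d\theta|\theta')=(1-\epsilon_N)\delta_{\theta'}(d\theta)+\epsilon_N\kappa(d\theta|\theta').$$

**Algorithm 1 (NHF).** Start from any pairs $(\theta_0^i,\mathbf z_0^i)$, $i\le N$, chosen independently of the data. For $n\ge1$:

1. Draw $\bar\theta_n^i\sim\kappa_N(\cdot|\theta_{n-1}^i)$ independently.
2. Compute the weight $\hat u(\bar\theta_n^i,\mathbf z_{n-1}^i,\mathbf y_n)$ and the update $\bar{\mathbf z}_n^i=F(\bar\theta_n^i,\mathbf z_{n-1}^i,\mathbf y_n)$.
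3. Resample the pairs $(\bar\theta_n^i,\bar{\mathbf z}_n^i)$ multinomially with these weights, to obtain $(\theta_n^i,\mathbf z_n^i)$.

The output is $\mu_n^N=N^{-1}\sum_i\delta_{\theta_n^i}$.

## IV. Convergence analysis

Let $\ell^{\mathbf z}_{s,n}(\theta)$ be the log-weight at time $n$ of a filter started from $\mathbf z$ at time $s<n$ and run with parameter $\theta$. Let $\|\cdot\|$ be the supremum plus the Lipschitz constant on $D$.

**A.2.** *There is $\varrho<1$ such that, for all data, all $\mathbf z,\mathbf z'$ and all $s'\le s<n$,*

$$\|\ell^{\mathbf z}_{s,n}\|\le C,\qquad \|\ell^{\mathbf z}_{s,n}-\ell^{\mathbf z'}_{s',n}\|\le C\varrho^{n-s}.$$

This holds for exact filters of finite hidden Markov models with smooth positive entries [16]. It also holds for smoothly parametrized steady-state Kalman filters with bounded data and uniformly contracting closed-loop matrices. It implies that $\ell_n=\lim_{s\to-\infty}\ell^{\mathbf z}_{s,n}$ exists and is stationary.

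**A.3.** *For some $\theta_*\in D$, $\;H(\theta):=\mathbb E[\ell_n(\theta_*)-\ell_n(\theta)]\asymp|\theta-\theta_*|^2$.*

**A.4.** *The kernel $\kappa$ has a density on $D$ with values in $[c,C]$, and $\epsilon_N=N^{\beta-1}$ for a fixed $\beta\le1/2$.*

If the prior has a positive density, the ergodic theorem shows that the biased posterior $\bar\mu_n$ of [1] tends to $\delta_{\theta_*}$. Thus $e_n^N$ is asymptotically the Wasserstein distance between $\mu_n^N$ and $\bar\mu_n$.

Define

$$S_{s,t}(\theta)=\sum_{n=s+1}^t[\ell_n(\theta)-\ell_n(\theta_*)],\qquad \Lambda(p,\theta)=\lim_{n\to\infty}\frac1n\log\mathbb E e^{pS_{0,n}(\theta)}.$$

The *index* of the inner filter is

$$\gamma=\sup\{p>0:\Lambda(p,\theta)\le0\text{ for all }\theta\in D\}.$$

Lemma 1 shows that $\Lambda$ exists and that $\gamma\in(0,\infty]$.

**Theorem 1.** *Assume A.1–A.4. Suppose that $\gamma\ge1$, or that $d\ge3$ and $\beta\le\gamma^2$. Let*

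$$\alpha=\min\left\{\frac12,\ \frac{\beta_++(2-\beta_+)\gamma}{d+2}\right\}.$$

*Then, for every $\delta>0$,*

$$\lim_{N\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{t=1}^n\mathbb P\left(N^{-\alpha-\delta}\le e_t^N\le N^{-\alpha+\delta}\right)=1.$$

**Proof:** See the Appendix. ∎

**Corollary 1.** *Assume A.1–A.4.*

*(a) If the model is correct and the inner filter is exact, then $\alpha=\min\{1/2,\,2/(d+2)\}$ for every $\beta\le1/2$.*

*(b) For any inner filter, replace $\hat u$ by $\hat u^{1/s}$, where $s\gamma\ge\max\{1,(d+1)/3\}$. Then $\theta_*$ is unchanged and $\alpha=1/2$.*

**Proof:** In (a), $e^{S_{0,n}(\theta)}$ is a martingale with mean one, so $\Lambda(1,\theta)=0$. For $\theta\ne\theta_*$, the convex function $\Lambda(\cdot,\theta)$ is negative for small $p>0$, by Lemma 1. Hence $\gamma=1$. In (b), $S$ is divided by $s$, so the new index is $s\gamma$. ∎

The exponent has a simple heuristic explanation when $\beta\le0$. Suppose that the cloud is at distance $r$ from $\theta_*$. A jittered particle lands closer with probability about $r^d$, and then survives resampling with probability about $r^2$. A distant particle can also take over, if misleading data lift its odds from $1/N$ to $N$. This has probability about $N^{-2\gamma}$, as in [9], and it erases all that has been learned. The two effects balance when $r^{d+2}=N^{-2\gamma}$.

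## V. A Gaussian inner filter with a masked covariance

Appendix C of [1] replaces the predictive covariance by its block-diagonal part. We can compute the effect of this in a model with no state memory.

Let $\mathbf y_n=\theta_*+\mathbf V^{1/2}\boldsymbol\varepsilon_n$, with $\theta_*$ in the interior of $D$ and $\mathbf V$ positive definite. All coordinates of the $\boldsymbol\varepsilon_n$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Take $\hat u=\mathcal N(\mathbf y_n|\theta,\boldsymbol\Sigma)$. Then A.1–A.3 hold.

The logarithmic moment generating function of each coordinate is at most $t^2/2$, with equality to second order at $0$. Therefore, with $\mathbf v=\theta-\theta_*$,

$$\Lambda(p,\theta)\le\tfrac12p^2\,\mathbf v^\top\boldsymbol\Sigma^{-1}\mathbf V\boldsymbol\Sigma^{-1}\mathbf v-\tfrac12p\,\mathbf v^\top\boldsymbol\Sigma^{-1}\mathbf v,$$

again with equality to second order. It follows that $1/\gamma$ is the largest eigenvalue of $\boldsymbol\Sigma^{-1}\mathbf V$.

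If $\boldsymbol\Sigma$ is the block-diagonal part of $\mathbf V$, then $\boldsymbol\Sigma^{-1}\mathbf V$ has trace $d$. Any mask that removes a nonzero correlation thus gives $\gamma<1$. For $d=3$, unit variances and all correlations equal to $0.2$, Theorem 1 gives the following exponents.

| Covariance $\boldsymbol\Sigma$ | $\gamma$ | $\alpha$ for $\epsilon_N=N^{-1/2}$ | $\alpha$ for $\epsilon_N=N^{-1}$ |
|---|---|---|---|
| Correct, $\mathbf V$ | $1$ | $2/5$ | $2/5$ |
| Masked, $\mathbf I$ | $5/7$ | $11/35$ | $2/7$ |
| Masked and inflated, $2\mathbf I$ | $10/7$ | $1/2$ | $1/2$ |

All three filters identify the same $\theta_*$.

## VI. Conclusions

In the long run, the bias of the inner filter enters the exponent of the Monte Carlo error. With three or more parameters the exact likelihood is suboptimal, and a fixed amount of tempering restores the exponent $1/2$. The price is that the target at finite times is a tempered posterior.

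The theorem has limits. It does not cover unbounded log-likelihoods, as in the Lorenz 96 experiments of [1], or randomized inner filters. For $\gamma<1$ it leaves open the cases $d\le2$ and $\beta>\gamma^2$. The upper bound applies to the mean of the particles as well, but the lower bound is proved only for $e_n^N$.

## Appendix: Proof of Theorem 1

### 1. Outline and conventions

We follow a statistic $\chi_t$, the mean truncated inverse squared distance of the particles to $\theta_*$. Up to logarithms, a new particle near $\theta_*$ has long-lived descendants with probability $1/\chi_t$. Lemma 5 shows that an accurate cloud admits no long-lived newcomer for a long time. Counting newcomers then bounds the time average of $1/\chi_t$ (Lemma 6), which gives the upper bound. The lower bound compares the rate at which accurate particles become established with the rate at which they are lost (Lemma 7).

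Translate and rescale so that $\theta_*=0$ and $|\theta|\le1$ on $D$. The set $B(\rho)=\{\theta\in D:|\theta|\le\rho\}$ has volume $\asymp\rho^d$ for $\rho\le1$. Put

$$L=\log N,\qquad \epsilon=\epsilon_N,\qquad \lambda=N\epsilon,\qquad \lambda_+=\max(1,\lambda).$$

Throughout, $N$ is large and $f\lesssim g$ means $f\le CL^Cg$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in the conditioning. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. We intersect only polynomially many such events, over time intervals of polynomial length. Pathwise bounds derived from them are understood to hold w.o.p.

Let $A(p)=(\beta_++(2-\beta_+)p)/(d+2)$. Fix $p\le\gamma$ as follows:

- if $\gamma\le1$, take $p=\gamma$;
- if $\gamma>1$ and $d\le2$, take $p=1$;
- otherwise take $p>1$ with $A(p)=\alpha$, which implies $p\le(d+1)/3$.

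Let $q=\min(p,1)$. Fix a small $\eta>0$, on which constants may depend, and set

$$m=\lceil N^{2\alpha-2\eta}\rceil,\qquad r=m^{-1/2},\qquad \nu=\lambda r^d,\qquad \bar m=\lceil2Lm\rceil,$$

$$\omega(j)=\frac1N+\frac{\epsilon}{(j+1)^{d/2}},\qquad \Theta=\sum_{j=0}^{\bar m}\omega(j),\qquad I=\sum_{j=0}^{\bar m}(j+1)^{-d/2}.$$

Then

$$m\lesssim N^{q-2\eta},\quad m^{1-q}\Theta^q\lesssim N^{-c},\quad \lambda Im^{1-q}\lesssim N^q,\quad I\lambda_+^{p-1}N^{-2p}\lesssim r^{d+2}.\tag{1}$$

For $q=1$, the first three bounds follow from $\alpha\le1/2$, $\epsilon\le N^{-1/2}$ and $I\lesssim\sqrt m$. For $q=\gamma<1$, they follow from $I\le C$, $\beta\le\gamma^2$ and $2\alpha\le\frac25\gamma(2+\gamma(1-\gamma))\le\gamma$. The fourth follows from $A(p)\ge\alpha$ if $d\ge2$, and from $r^{-1}N^{-2}\le r^3$ if $d=1$. In all cases we also have $\beta\le d\alpha$.

### 2. Likelihood ratios

**Lemma 1.** *The limit $\Lambda$ exists and satisfies $\Lambda(p',\theta)\le-p'H(\theta)+Cp'^2|\theta|^2$, so $\gamma>0$.*

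*There are bounded $\mathcal Y_t$-measurable variables $M_{s,t}\ge1$, increasing in $t$, such that $M_s:=M_{s,s+\bar m}$ satisfies $\mathbb E[M_s^p|\mathcal Y_s]\lesssim1$. W.o.p., for all $\theta$,*

$$|S_{s,t}(\theta)|\le C\qquad\text{if }(t-s)|\theta|^2\le4L^{-2},\tag{2}$$

$$e^{S_{s,t}(\theta)}\le M_{s,t}\mathbf 1\{(t-s)|\theta|^2\le L^3\}+e^{-L^2}\qquad\text{if }t-s\le\bar m.\tag{3}$$

**Proof:** By A.2, $S_{s,t}$ is within $C$ of a function of $\mathbf y_{s+1:t}$. By A.1, conditioning on $\mathcal Y_s$ changes the law of these observations by a density in $[c,C]$. The exponential moments are therefore multiplicative up to constants. Fekete's lemma gives, for each $p'>0$ and uniformly in $\theta$,

$$\mathbb E[e^{p'S_{s,t}(\theta)}|\mathcal Y_s]\asymp e^{(t-s)\Lambda(p',\theta)}.\tag{4}$$

Thus $e^{pS_{s,t}-(t-s)\Lambda(p,\theta)}$ has bounded conditional mean. Apply the lower bound in (4) from the first passage of $S_{s,\cdot}$ above $x$. Since $\Lambda(p,\theta)\le0$, we get

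$$\mathbb P\Big(\sup_tS_{s,t}(\theta)\ge x\,\Big|\,\mathcal Y_s\Big)\le Ce^{-px}.\tag{5}$$

Let $f_n=\ell_n(\theta)-\ell_n(\theta')$. By A.2 and the geometric mixing implied by A.1, $|\mathbb E[f_{n+j}|\mathcal Y_n]-\mathbb Ef_0|\le Ce^{-cj}|\theta-\theta'|$. The centred sums of $f_n$ are therefore martingales with increments at most $C|\theta-\theta'|$, up to a remainder of the same size. The Azuma–Hoeffding bound gives the estimate on $\Lambda$. Together with a polynomially fine net, it also gives, w.o.p. for all $\theta,\theta'$,

$$|S_{s,t}(\theta)-S_{s,t}(\theta')+(t-s)(H(\theta)-H(\theta'))|\le1+L|\theta-\theta'|\sqrt{t-s}.\tag{6}$$

Taking $\theta'=0$ proves (2). It also shows that $S\le CL^2$, and that $S\le-L^2$ when $(t-s)|\theta|^2>L^3$.

Divide each dyadic shell $\{R/2<|\theta|\le R\}$, $1/N\le R\le1$, into $O(L^{3d})$ cells of diameter at most $R/L^3$. In the closure of each cell choose a minimizer $\theta'$ of $H$. If $(t-s)|\theta|^2\le L^3$, then (6) gives $S_{s,t}(\theta)\le S_{s,t}(\theta')+2$. On the remaining central ball, (2) applies. Hence (3) holds with

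$$M_{s,t}=C\exp\min\Big\{CL^2,\ \max_{\theta'}\max_{s\le u\le t}S_{s,u}(\theta')\Big\}.$$

The moment bound follows by integrating (5). ∎

### 3. Families

*Cloud $t$* consists of the pairs $(\bar\theta_{t+1}^i,\mathbf z_t^i)$, and $\pi_t$ is the empirical law of its parameters. Put

$$k(\theta)=\min(m,|\theta|^{-2}),\qquad \chi_t=(k,\pi_t)\in[1,m].$$

Let $\mathcal F_t$ be generated by the data and clouds up to time $t$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and all the data. Given $\mathcal Y_t$, the future data are independent of $\mathcal F_t$.

Let $g_t^i\asymp1$ be the weight of particle $i$ of cloud $t$, divided by $e^{\ell_{t+1}(0)}$. Define

$$W_0=1,\qquad \frac{W_{t+1}}{W_t}=\frac{\sum_ig_t^i}{N(1-\epsilon)}\asymp1.$$

The variable $W_{t+1}$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the particles of cloud $t+1$ are i.i.d. Each is an unjittered copy of particle $i$ with probability $g_t^iW_t/(NW_{t+1})$, and is jittered with probability $\epsilon$.

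A jittered particle founds a *family* $a$, which consists of that particle and its unjittered descendants. The family has birth time $b_a$, parameter $\theta_a$ and size $K_t^a$. We write $k_a=k(\theta_a)$, and $K_t^{\mathcal A}$ for the total size of a set $\mathcal A$ of families.

Statements about cloud $0$ are conditional on $\mathcal F_0$, with $b_a=0$ for the families then present. After resetting the clock and $W$, they apply from any $\mathcal F$-stopping time.

Members of a family share one inner filter, which we continue after extinction. By A.2, their weights satisfy

$$U^a_{s,t}:=\prod_{u=s}^{t-1}g_u^a\asymp e^{S_{s,t}(\theta_a)},$$

whatever filter state was inherited. The process

$$X_t^a=\frac{K_t^aW_t}{W_{b_a}U^a_{b_a,t}}$$

is an $\mathcal H$-martingale.

For a family with one founder, let $\mathbb Q^a$ have density $X_t^a$ on $\mathcal H_t$, given $\mathcal F_{b_a}$. Under $\mathbb Q^a$, one uniformly chosen particle at each step is forced to belong to $a$, and the others are drawn as before. The conditional law of the future data is unchanged, because $X_t^a$ is $\mathcal F_t$-measurable.

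Changing one particle changes $\chi_t\ge1$ by at most $m/N\le1$. Hence the number $n_t(\rho)$ of founders in $B(\rho)$ at time $t$ satisfies

$$\mathbb E[n_t(\rho)/\chi_t\,|\,\mathcal H_{t-1}]\asymp\lambda\rho^d\,\mathbb E[1/\chi_t\,|\,\mathcal H_{t-1}].\tag{7}$$

**Lemma 2.** *Let $\mathcal A$ be a set of families present at time $s$, and let $\varphi\ge0$ be a bounded function on $D$, both $\mathcal F_s$-measurable.*

*(a) Put $\varphi_u=\varphi e^{S_{u,t}}$. Under $\mathbb P$ or $\mathbb Q^a$, w.o.p. given $\mathcal H_s$,*

$$W_t\sum_{a'\in\mathcal A\text{ or }b_{a'}>s}\varphi(\theta_{a'})K_t^{a'}\lesssim W_s\sum_{a'\in\mathcal A}\varphi_s(\theta_{a'})K_s^{a'}+\sum_{u=s+1}^tW_u\Big(\sup\varphi_u+\lambda\int_D\varphi_u\Big).$$

*(b) Suppose that $(t-s)|\theta_a|^2\le4L^{-2}$ on $\mathcal A$. Under $\mathbb P$, w.o.p.,*

$$\sum_{u=s+1}^tW_u\le W_sK_s^{\mathcal A}/L^2\quad\Longrightarrow\quad W_tK_t^{\mathcal A}\ge cW_sK_s^{\mathcal A}.$$

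**Proof:** If $\Gamma$ is a sum of independent variables in $[0,\Delta]$ and $y>0$, convexity gives

$$\mathbb Ee^{-\Gamma/y}\le e^{-\mathbb E\Gamma/(y+\Delta)},\qquad \mathbb Ee^{\Gamma/y}\le e^{\mathbb E\Gamma/(y-\Delta)}\quad(y>\Delta).$$

(a) Let $\Gamma_u=W_u\sum\varphi(\theta_{a'})K_u^{a'}U^{a'}_{u,t}$, summed over the indicated families born by time $u$. Let $\Delta_u=CW_u(\sup\varphi_u+\lambda\int\varphi_u)$. Given $\mathcal H_{u-1}$, and the forced particle if there is one, $\Gamma_u$ is a sum of independent variables in $[0,\Delta_u]$ with mean at most $\Gamma_{u-1}+\Delta_u$. With $y_u=\Gamma_s+2\sum_{v=s+1}^u\Delta_v$,

$$\mathbb E[e^{\Gamma_u/y_u}|\mathcal H_{u-1}]\le\exp\frac{\Gamma_{u-1}+\Delta_u}{y_{u-1}+\Delta_u}\le e+e^{\Gamma_{u-1}/y_{u-1}},$$

where $0/0=0$. So $\mathbb Ee^{\Gamma_t/y_t}\le e(t-s+1)$, and $\Gamma_t\le L^2y_t$ w.o.p.

(b) Condition on data satisfying (2). Take the martingale $\Gamma_u=W_u\sum_{\mathcal A}K_u^a/U^a_{s,u}$, and put

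$$\Delta_u=CW_u,\qquad y=C\Gamma_s/L^2,\qquad y_u=2y-\sum_{v=s+1}^u\Delta_v.$$

Then $e^{-\Gamma_u/y_u}$ is a supermartingale as long as $y_u\ge y$, which is a predictable condition. The event $\{y_t\ge y,\ \Gamma_t\le\Gamma_s/4\}$ therefore has probability at most $e^{-\Gamma_s/(4y)}$, which is negligible. ∎

To apply (a) to $\mathcal A$ alone, we take $\varphi$ to be the indicator of its finitely many parameters. The integral then vanishes.

### 4. Normalizing constants and survival

**Lemma 3.** *From any cloud $0$, under $\mathbb P$ or $\mathbb Q^a$, there are $\mathcal F_0\vee\mathcal Y_t$-measurable variables $\bar W_t$ such that w.o.p. $W_t\le\bar W_t$ for $t\le\bar m$, and*

$$\mathbb E\bar W_t^p\lesssim1,\qquad \mathbb E\bar W_m^q\lesssim\pi_0(B(L^2r))^q+N^{-c},\qquad \mathbb E\Big(\sum_{t=0}^{\bar m}\bar W_t\Big)^q\lesssim\chi_0^q.$$

**Proof:** Let $f_t=\pi_0\{t|\theta|^2\le L^3\}$, so that $\sum_{t\le\bar m}f_t\lesssim\chi_0$. Apply Lemma 2(a) to all families, with $\varphi=1$. Insert (3) and absorb the term $u=t$ on the left. This bounds $W_t$ by the solution of

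$$\bar W_t=L^C\Big(M_{0,t}f_t+\sum_{u<t}\bar W_uM_{u,t}\,\omega(t-u)\Big).\tag{8}$$

By concavity and (1), $\sum_j\omega(j)^q\lesssim m^{1-q}\Theta^q\lesssim N^{-c}$. Conditioning each term on $\mathcal F_0\vee\mathcal Y_u$ gives

$$\mathbb E\bar W_t^q\lesssim f_t^q+N^{-c}\max_{u<t}\mathbb E\bar W_u^q.$$

This proves the second claim, and the first if $p\le1$. For $p>1$, use Minkowski's inequality in the same way.

Finally, let $\Pi=\sum_t\bar W_t$. Summing (8) gives $\Pi\lesssim M_0\chi_0+\Theta\sum_u\bar W_uM_u$. Hence

$$\mathbb E\Pi^q\lesssim\chi_0^q+\Theta^q\sum_u\mathbb E\bar W_u^q\lesssim\chi_0^q+\Theta^qm^{1-q}\,\mathbb E\Pi^q.$$

By (1), the last term can be absorbed on the left. ∎

**Lemma 4.** *Let $1\le n\le m$. From any cloud $0$, w.o.p. $\sum_{t=1}^nW_t\gtrsim n\chi_0/m$. A given particle with $n|\theta|^2\le L^3$ has unjittered descendants at time $n$ with probability $\lesssim m/(n\chi_0)$.*

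**Proof:** We have $\min(n,|\theta|^{-2})\ge nk(\theta)/m$. A dyadic decomposition therefore gives $j\le n$ such that $x=\pi_0\{j|\theta|^2\le1\}$ satisfies $jx\gtrsim n\chi_0/m$. Both claims are trivial if $jx\le L^6$.

Otherwise let $n'=\lfloor j/L^5\rfloor$ and $y=c_0n'x$. By Lemma 2(b), $W_t\ge cx$ as long as $t\le n'$ and $\sum_{u=1}^tW_u\le y$. If $c_0<c$, the sum thus exceeds $y$ by time $n'$. This is the first claim.

For the second, regard the particle as a founder and condition on data satisfying (2). Its martingale is $X_t=\Delta_tK_t$, with $\Delta_t\ge c_1W_t$ for $t\le n'$. A binomial variable $K$ with success probability at most $1/4$ satisfies

$$\mathbb Ee^{-vK}\ge\exp\Big(-\frac{\mathbb EK}{1/v+1/4}\Big),\qquad 0<v\le\infty.$$

This follows from $\log(1-z)\ge-z/(1-z)$ and $(1-e^{-v})^{-1}\ge1/v+1/2$.

Put $y_t=\frac{c_1}4(y-\sum_{u=1}^tW_u)_+$, and read $1-e^{-X_t/y_t}$ as $\mathbf 1\{X_t>0\}$ when $y_t=0$. For small $c_2$, this process is a supermartingale until $y_t=0$ or $K_t>c_2N$. W.o.p. one of these happens by time $n'$. If $K_t>c_2N$ while $y_t>0$, then $X_t\ge cNx\ge y_t$. On survival, the stopped value is therefore at least $1/2$. The survival probability is at most $2/y_0$ plus a negligible term. ∎

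### 5. An accurate cloud admits few newcomers

Given a constant $C_1$, call cloud $t$ *good* if $\pi_t(B(L^2r))\ge L^{-C_1}$.

**Lemma 5.** *For every $C_1$ there is $C_2$ with the following property. Let $T=\lfloor L^{-C_2}m/\nu\rfloor$. If $T\ge m$ and cloud $0$ is good, then with probability at least $1/2$ no family born in $[1,T]$ is alive at age $m$.*

**Proof:** No implicit constant below depends on $C_2$. Put $t_0=\lfloor m/L^6\rfloor$ and $m_1=\lfloor m/L^{12}\rfloor$. Let $G_t$ be the total size of the families of cloud $0$ that lie in $B(L^5r)$, and let $R_t=N/G_t$.

*Step 1: the initial period.* With probability at least $0.9$, we have $M_0\lesssim1$, $\sum_{t\le m}W_t\lesssim m$ and $\sup_t\sum_{b_a=0}X_t^a\le100N$. This follows from Lemmas 1 and 3 and the maximal inequality. The pathwise statements below are made on this event.

By Lemma 2(b), applied in $B(L^2r)$, and by (3),

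$$N\lesssim W_tG_t\lesssim N\qquad(t\le2t_0).\tag{9}$$

An initial family outside $B(L^5r)$ has $W_{t_0}K^a_{t_0}\le CNe^{-L^2}$, by (3). Since $W_{t_0}\gtrsim1$, it is extinct at time $t_0$.

*Step 2: stopping.* Let $\zeta$ be the minimum of $2T$ and the first time $t$ at which

(i) a family born after time $0$ is alive at age $m_1$, or

(ii) $t\ge t_0$ and $\chi_t>L^{-C_3}G_t$.

We claim that, if $C_3$ is large enough,

$$R_t\lesssim R_sW_t/W_s\qquad(0\le s\le t\le\min(\zeta,s+m_1)).\tag{10}$$

For $s\le t_0$ this follows from (9). For $s>t_0$ it suffices to verify the premise of Lemma 2(b). Suppose that $\sum_{u=s+1}^tW_u$ first exceeds $W_sG_s/L^2$ at a time $t\le\min(\zeta,s+m_1)$. For $s\le u<t$, Lemma 2(a) and (2) give $W_uG_u\lesssim W_sG_s$. Since $u<\zeta$,

$$W_u\chi_u\le y:=L^{C-C_3}W_sG_s.$$

From any stopping time at which $W_u\chi_u\le y$, Lemma 3 shows that the next $m$ terms sum to more than $L^Cy$ with probability at most $1/2$. While this bound on $W_u\chi_u$ holds, each next term is at most $Cy$. Iterating over $\lceil L^2\rceil$ successive crossings gives $\sum_{u=s+1}^tW_u\lesssim y$ w.o.p. This is a contradiction for large $C_3$, which we now fix.

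*Step 3: young families.* For $t_0\le t\le\zeta$, every particle not counted by $G_t$ belongs to a family born in $[t-m_1,t]$. Lemma 2(a), (3) and (10) give

$$R_t-1\lesssim\sum_{u=t-m_1}^tR_uM_{u,t}\,\omega(t-u).$$

For $t<t_0$ we have $R_t\lesssim\bar W_t$. The argument used for (8) now gives $\mathcal F_0\vee\mathcal Y_t$-measurable variables $\bar R_t\ge1$, with $\mathbb E\bar R_t^p\lesssim1$ for all $t$ and $R_t\le\bar R_t$ for $t\le\zeta$.

Consider a family with $b_a\ge1$ that is alive at $t\le\zeta$. By (10), $X_t^a\gtrsim e^{-S_{b_a,t}(\theta_a)}/N$. Since $\sup_tX_t^a\le e^{L^2/2}$ w.o.p., (3) shows that it belongs to

$$\mathcal N_t=\{a:\ b_a\ge1,\ 0\le t-b_a\le\min(m_1,L^3|\theta_a|^{-2})\}.$$

Put $\xi_t^a=K_t^aW_t/W_{b_a}$, so that $\xi_t^a\le CM_{b_a}X_t^a$ for $a\in\mathcal N_t$. By (10), for $t_0\le t\le\zeta$,

$$R_t-1\lesssim\frac1N\sum_{a\in\mathcal N_t}\bar R_{b_a}\xi_t^a,\qquad \frac{\chi_t}{G_t}-\frac mN\lesssim\frac{V_t}{N^2},\qquad V_t:=\sum_{a\in\mathcal N_t}\bar R_{b_a}k_a\xi_t^a.\tag{11}$$

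*Step 4: stopping by (ii) has probability $\lesssim T\nu/m$.* By (11), it requires $V_t\gtrsim N^2$ for some $t\le2T$.

Suppose first that $p\le1$. Let $\Psi_b=\min\{N^2,\sup_t\sum_{b_a=b}k_aX_t^a\}$. The event implies $\sum_{b=1}^{2T}(\bar R_bM_b\Psi_b)^p\gtrsim N^{2p}$. Integrating the maximal inequality gives the first bound in

$$\mathbb E[\Psi_b^p|\mathcal H_{b-1}]\lesssim\mathbb E\Big[\Big(\sum_{b_a=b}k_a\Big)^p\,\Big|\,\mathcal H_{b-1}\Big]\lesssim I\lambda\lambda_+^{p-1}.$$

The second uses $\int_Dk\le CI$, with subadditivity if $\lambda\le1$ and Jensen's inequality otherwise. By Markov's inequality and (1), the probability is $\lesssim T\lambda r^{d+2}=T\nu/m$.

Now suppose that $p>1$. Let $\xi_*^a=\min\{N^2,\max_{t:\,a\in\mathcal N_t}\xi_t^a\}$, and condition on $\mathcal F_{b_a}$. Under $\mathbb Q^a$, Lemma 2(a) gives $\xi_t^a\lesssim\sum_{u=b_a}^tM_uW_u/W_{b_a}$. There are $\lesssim k_a$ terms, so Lemma 3 gives $\|\xi_*^a\|_{L^p(\mathbb Q^a)}\lesssim k_a$.

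Given data satisfying (3), stopping when $\xi^a$ first reaches $z$ shows that

$$\mathbb P(\xi_*^a\ge z)\le CM_{b_a}z^{-1}\,\mathbb Q^a(\xi_*^a\ge z).$$

Integration and Hölder's inequality yield

$$\mathbb E[(\xi_*^a)^p|\mathcal F_{b_a}]\lesssim\mathbb E_{\mathbb Q^a}[M_{b_a}(\xi_*^a)^{p-1}]\lesssim k_a^{p-1}.$$

By Chernoff's bound, $\mathcal N_t$ contains w.o.p. $\lesssim1+\lambda j^{1-d/2}$ families with $j\le k_a<2j$. By Hölder's inequality over these dyadic classes, $V_t\gtrsim N^2$ implies

$$\sum_{1\le b_a\le2T}(1+\lambda k_a^{1-d/2})^{p-1}(\bar R_{b_a}k_a\xi_*^a)^p\gtrsim N^{2p}.$$

The expectation of the left side is

$$\lesssim T\lambda\max_{1\le j\le m}\big(j^{2p-1-d/2}+\lambda^{p-1}j^{3p-2-pd/2}\big)\lesssim T\lambda\big(\lambda_+^{p-1}+m^{2p}r^{d+2}\big).$$

Here we used $p(6-d)\le4$, which follows from $p\le(d+1)/3$ and $d\ge3$. Markov's inequality and (1) again give the bound $T\nu/m$.

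*Step 5: stopping by (i).* We have $\chi_t\gtrsim m/R_t$ and $\chi_t\ge1$. By (11), for $t_0\le t\le\zeta$,

$$\frac1{\chi_t}\lesssim\frac1m+\Big(\frac{Z_t}m\Big)^q,\qquad Z_t:=\frac1N\sum_{a\in\mathcal N_t}\bar R_{b_a}M_{b_a}X_t^a.$$

Subadditivity, Jensen's inequality and (1) give $\mathbb EZ_t^q\lesssim\lambda IN^{-q}\lesssim m^{q-1}$. Step 1 gives $\sum_{t<t_0}1/\chi_t\lesssim1$. Outside a further event of probability $0.1$, therefore,

$$\sum_{t\le\zeta}1/\chi_t\le y':=L^CT/m.$$

A family that causes (i) then has $m_1|\theta_a|^2\le L^3$ and $\sum_{t<b_a}1/\chi_t\le y'$. By Lemma 4 and (7), the expected number of such families that reach age $m_1$ is $\lesssim\nu(y'+1)\lesssim T\nu/m$.

Since $T\nu/m\le L^{-C_2}$, the total failure probability is at most $0.2+o(1)$ for large $C_2$. ∎

### 6. Counting newcomers

Write $\overline{\mathbb E}f_t=\limsup_nn^{-1}\sum_{t\le n}\mathbb Ef_t$, and define $\overline{\mathbb P}$ likewise.

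**Lemma 6.** $\overline{\mathbb E}[1/\chi_t]\lesssim1/m$.

**Proof:** Let $J=\lceil L\rceil$. For $i\ge1$, block $i$ is $[im,(i+1)m)$, and its *checkpoints* are $u=(i+2)m,\dots,(i+J+2)m$.

Order the families born in $B(r/L^2)$ during the block by birth time, breaking ties by particle index. Let $K_u^{\ge a}$ be the total size of $a$ and its successors in this order. Comparison with the harmonic series gives

$$\sum_aK_u^a/K_u^{\ge a}\le1+L.\tag{12}$$

Fix one such family, born at time $b$. By the definition of $\mathbb Q^a$,

$$\mathbb E\Big[\sum_{u\text{ good}}\frac{K_u^a}{K_u^{\ge a}}\,\Big|\,\mathcal F_b\Big]=\mathbb E_{\mathbb Q^a}\Big[\sum_{u\text{ good}}\frac{U^a_{b,u}W_b}{W_uK_u^{\ge a}}\Big].\tag{13}$$

W.o.p. $U^a_{b,u}\asymp1$ and $n_b(r/L^2)\lesssim1+\nu$. By Lemmas 2(a) and 3, with $\mathbb Q^a$-probability at least $0.9$, every checkpoint satisfies

$$W_uK_u^{\ge a}\lesssim(1+\nu)\sum_{v=b}^uW_v,\qquad \sum_{v=b}^uW_v\lesssim W_b\chi_b.$$

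We next show that some checkpoint is likely to be good. By Lemma 3, we can fix $C_1$ so large that, from a cloud that is not good, $W_{u+m}>e^{-4}W_u$ has probability at most $L^{-2}$. If no checkpoint is good, then outside an event of probability $o(1)$ the last one has

$$X_u^a\lesssim Nme^{-4J}\le N^{-2}.$$

But $\mathbb Q^a(X_u^a\le x)\le x$ for every $x$. So, with $\mathbb Q^a$-probability at least $0.8$, the preceding bounds hold and some checkpoint is good. Thus (13) is $\gtrsim1/((1+\nu)\chi_b)$.

Let $E_{i,u}$ be the event that cloud $u$ is good and contains a family born in block $i$. Summing (13) over the founders and using (7) and (12), we obtain

$$\frac\nu{1+\nu}\sum_{b\in\text{block }i}\mathbb E[1/\chi_b]\lesssim\sum_u\mathbb P(E_{i,u}).\tag{14}$$

If $T<m$, then $\nu\gtrsim1$ and (14) proves the lemma.

Otherwise let $E'_{i,u}$ add to $E_{i,u}$ the requirement that no family born in $(u,u+T]$ reaches age $m$. By Lemma 5, $\mathbb P(E_{i,u})\le2\mathbb P(E'_{i,u})$. Suppose that $E'_{i,u}$ and $E'_{i',u'}$ both occur, with $i'>i+J+2$. A family born in block $i'$ then reaches age $m$, which forces $i'-i>T/m$.

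At most $(J+3)^2$ of these events therefore occur among any $\lfloor T/m\rfloor$ consecutive blocks. The average over $i$ of the right side of (14) is thus $\lesssim m/T\lesssim\nu$. Since $\nu\le1$ in this case, the lemma follows. ∎

### 7. Loss of the accurate families

Fix $\delta>0$ and put $r'=N^{-\alpha-\delta}$ and $\chi_*=mN^{-\eta}$.

**Lemma 7.** *There is an integer $\tau=\tau(N)$ with the following property. From any cloud with $\chi_0\ge\chi_*$, all its families in $B(r')$ are extinct at time $\tau$ with probability at least $\tau\lambda N^{-(d+2)\alpha-C_4\eta}$. The constant $C_4$ does not depend on $\eta$.*

**Proof for $\alpha<1/2$:** Let $\gamma'=\gamma+\eta$, and choose $\theta_0$ with $\Lambda_0=\Lambda(\gamma',\theta_0)>0$. Let $h$ be a large fixed integer. The function $S_{0,h}$ is $Ch$-Lipschitz, and its maximum lies in $[0,Ch]$. Cover $D$ by $O(h^d)$ balls of radius $1/h$ centred in $D$.

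By (4) and the pigeonhole principle, there are an integer $v$ and a ball $B'$ such that

$$\mathbb P\big(v\le\max S_{0,h}<v+1,\ \text{with a maximizer in }B'\big)\ge ch^{-d-1}e^{h\Lambda_0-\gamma'v}.$$

For large $h$ this forces $v\ge h\Lambda_0/(2\gamma')$. By the comparison used to prove (4), it also shows that the event

$$\max_DS_{s,s+h}\le v+C,\qquad \min_{B'\cap D}S_{s,s+h}\ge v-C\tag{15}$$

has probability at least $e^{-\gamma'v}$ given $\mathcal Y_s$. Here $C$ does not depend on $h$.

With probability at least $c\min(1,\lambda)$, the first step creates a set $\mathcal A$ of at least $c\lambda_+$ founders in $B'$. Reset the clock at that step. Require (15) on the next $j=\lceil v^{-1}\log(N^{2+\eta}/\lambda_+)\rceil$ intervals of length $h$. This has probability at least $c(N^{2+\eta}/\lambda_+)^{-\gamma'}$.

Condition on such data and let $n=jh=O(L)$. Choose $h$ so large that $e^{Cj}\le N^{\eta/10}$. Then

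$$\max_De^{S_{u,t}}\lesssim N^{\eta/10}e^{v(t-u)/h}\quad(u\le t\le n),\qquad \min_{B'\cap D}e^{S_{0,n}}\ge N^{-\eta/10}e^{vj}.$$

Lemma 2(a) with $\varphi=1$ gives $W_t\lesssim N^{\eta/10}e^{vt/h}$, because $N^{\eta/10}n(\epsilon+1/N)\le N^{-c}$. Applied to $\mathcal A$ alone, it then gives

$$W_nK_n^{\mathcal A}\lesssim K_0^{\mathcal A}N^{\eta/5}e^{vj}.$$

This variable is always bounded by a power of $N$, and its mean is at least $cK_0^{\mathcal A}N^{-\eta/10}e^{vj}$. It therefore exceeds half its mean with probability $\gtrsim N^{-3\eta/10}$. In that case $W_n\gtrsim N^{1+9\eta/10}$, since $K_n^{\mathcal A}\le N$.

The original families in $B(r')$ have $|S_{0,n}|\le Cnr'\le1$. Their total size $K_n$ thus satisfies $\mathbb E[W_nK_n]\le CN$. The probability that $K_n\ge1$ and $W_n\gtrsim N^{1+9\eta/10}$ is $\lesssim N^{-9\eta/10}$. So they all die with conditional probability $\gtrsim N^{-3\eta/10}$.

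The product of the three probabilities is at least $\lambda\lambda_+^{\gamma-1}N^{-2\gamma-O(\eta)}$. This is the claim, with $\tau=n+1$.

**Proof for $\alpha=1/2$:** Put

$$\rho=N^{-1/2}L^{-2},\qquad \nu_0=\lambda\rho^d\le1,\qquad y=N^{1-4\eta},\qquad \tau_0=m+\lceil L^2N\rceil.$$

Call $t\in[1,m]$ *open* if $\sum_{u=1}^{t-1}W_u<y$. The sum of $W_t$ over open times is always at most $Cy$. By Lemma 4, it is w.o.p. at least $y$. Outside a negligible set of data, this remains true conditionally on the data, and (2) holds. Condition on such data.

Let $\Gamma_t$ be the sum of $K_t^aW_t/U^a_{b_a,t}$ over the families born in $B(\rho)$ at open times. Let $\Gamma'_t$ be the same sum over the initial families in $B(r')$. Then $\Gamma'$ is a martingale, and

$$\mathbb E[\Gamma_t|\mathcal H_{t-1}]=\Gamma_{t-1}+\iota_t,\qquad \mathbb E[\Gamma_t\Gamma'_t|\mathcal H_{t-1}]=\Big(1-\frac1N\Big)(\Gamma_{t-1}+\iota_t)\Gamma'_{t-1},$$

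where $\iota_t\asymp\nu_0W_t\mathbf 1\{t\text{ open}\}$. The second identity holds because the particles are conditionally i.i.d. and none contributes to both sums.

Let $\sigma$ be the minimum of $\tau_0$ and the first time that $\Gamma_t\ge N^{1+6\eta}$. Then $\mathbb E\Gamma_\sigma\ge c\nu_0y$. This is immediate if $\mathbb P(\sigma<\tau_0)\ge1/2$, and otherwise it follows from $\mathbb E\Gamma_\sigma=\mathbb E\sum_{t\le\sigma}\iota_t$. Moreover,

$$\mathbb E[\Gamma_\sigma\Gamma'_\sigma]\le\mathbb E\Big[\Gamma'_m\sum_t\iota_t\Big]\le C\nu_0yN.$$

The factors $1-1/N$ make $\mathbb E[\Gamma_{\tau_0}\Gamma'_{\tau_0}]$ negligible. Since $\Gamma'_t>0$ implies $\Gamma'_t\ge c\Gamma_t/N$, the Cauchy–Schwarz inequality shows that $\mathbb E[\Gamma_{\tau_0};\Gamma'_{\tau_0}>0]$ is negligible too.

Let $\mathcal E=\{\Gamma'_\sigma\le N^{-3\eta}\Gamma_\sigma\}$. Outside $\mathcal E$, either $\Gamma'_\sigma>N^{1+3\eta}$, or $\sigma=\tau_0$ and $\Gamma'_{\tau_0}>0$. Hence $\mathbb E[\Gamma_\sigma;\mathcal E]\ge c\nu_0y$.

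We always have $\Gamma_t\le CN(\Gamma_{t-1}+y)$, and Chernoff's bound gives $\Gamma_t\lesssim\Gamma_{t-1}+y$ w.o.p. So $\Gamma_\sigma$ is polynomially bounded, and w.o.p. $\Gamma_\sigma\lesssim N^{1+6\eta}$. It follows that $\mathbb P(\mathcal E)\gtrsim\nu_0N^{-10\eta}$.

Since $k=m$ on $B(\rho)$, on $\mathcal E$ the initial families in $B(r')$ contain at most $CN^{1-3\eta}\chi_\sigma/m\le CN^{-\eta}\chi_\sigma$ particles. Remove the conditioning on the future data, and apply Lemma 4 to each of these particles at time $\sigma$. All their unjittered descendants die within $m$ steps with probability $1-o(1)$. The claim follows with $\tau=\tau_0+m$. ∎

### 8. Completion of the proof

Let $n=\lfloor\chi_*/L^2\rfloor$. By Lemma 6, $\overline{\mathbb P}(\chi_t<\chi_*)\to0$ as $N\to\infty$.

Start from a cloud with $\chi_0\ge\chi_*$, and put $x=\pi_0\{|\theta|^2\le2/\chi_0\}$. Since $\chi_0\le mx+\chi_0/2$, we have $x\ge\chi_0/(2m)$. By Lemma 3, with probability $1-o(1)$,

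$$\sum_{u\le n}W_u\lesssim\chi_0\le2mx.$$

This sum is then below $Nx/L^2$, so Lemma 2(b) gives

$$W_n\ge cx\ge cN^{-\eta}.\tag{16}$$

*Upper bound.* Lemma 2(a) with $\varphi=|\theta|$, together with (3), gives

$$W_n\,(|\theta|,\pi_n)\lesssim\frac{M_0}{\sqrt n}+\sum_{u=1}^n\frac{\bar W_uM_u\,\omega(n-u)}{\sqrt{n-u+1}}.$$

The $q$-th moment of the right side is

$$\lesssim\epsilon^q+n^{-q/2}\big(1+nN^{-q}+\epsilon^qn^{1-qd/2}\big)\lesssim n^{-q/2}.$$

Here we used $\epsilon\le n^{-1/2}$ and $\sum_{j<n}\omega(j)^q\lesssim1$. By (16), $(|\theta|,\pi_n)\le N^{-\alpha+3\eta}$ with probability $1-o(1)$. A fixed time shift does not affect $\overline{\mathbb P}$, so

$$\overline{\mathbb P}\big((|\theta|,\pi_t)>N^{-\alpha+3\eta}\big)\to0.\tag{17}$$

*Lower bound.* Call a living family in $B(r')$ *old* if its age is at least $n$. By Lemma 4, (7) and Lemma 6, families become old at a long-run mean rate

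$$\lesssim\lambda r'^d/n\lesssim\lambda N^{-(d+2)\alpha-d\delta+3\eta}.$$

Old families cannot die at a higher long-run rate than this. Each death falls within $\tau$ steps of at most $\tau$ starting times. Lemma 7 therefore gives

$$\overline{\mathbb P}(\chi_t\ge\chi_*\text{ and an old family is present})\lesssim N^{-d\delta+(C_4+3)\eta},$$

which tends to zero if $\eta$ is small enough.

For the younger families, apply Lemma 2(a) with $\mathcal A=\emptyset$ and $\varphi=\mathbf 1_{B(r')}$, and recall that $\lambda r'^d\le1$. By (2) and (16), they form a fraction $\lesssim\chi_0/(Nx)\lesssim m/N$ of cloud $n$, with probability $1-o(1)$. Hence

$$\overline{\mathbb P}\big(\pi_t(B(r'))>N^{-\eta}\big)\to0.\tag{18}$$

Finally, $\mu_{t+1}^N$ is resampled from cloud $t$ with normalized weights $\asymp1/N$. So $\mathbb E[(\varphi,\mu_{t+1}^N)|\mathcal H_t]\le C(\varphi,\pi_t)$ for every $\varphi\ge0$. By (17), (18) and Markov's inequality,

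$$r'/2\le e_t^N\le N^{-\alpha+4\eta}$$

outside events whose $\overline{\mathbb P}$ tends to zero. Since $\delta$, and then $\eta$, can be taken arbitrarily small, Theorem 1 follows. ∎
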